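# A Tangency Proof of the Policy Gradient Theorem for Cumulative Prospect Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the policy gradient theorem of Lepel and Barakat for Cumulative Prospect Theory (CPT) objectives in finite-horizon Reinforcement Learning (RL), under the original hypotheses. Earlier derivations compute the gradient of each tail probability of the return and then assemble the results. We instead subtract an expected utility from the CPT objective and observe that the difference has zero gradient. The theorem then follows from the product rule. With additional estimates, the same subtraction gives a policy gradient theorem for discounted infinite-horizon returns, as conjectured by Lepel and Barakat.

## 1 Introduction

In classical reinforcement learning (RL), the objective is the expectation of the return or of a utility of the return. Such an objective is linear in the trajectory distribution, so its policy gradient takes one line to derive (Williams, 1992).

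Cumulative Prospect Theory (CPT) gives up this linearity to describe human choices under risk (Tversky and Kahneman, 1992). It values gains and losses separately and passes their tail probabilities through nonlinear weight functions. Prashanth et al. (2016) brought this criterion to RL and optimized it with zeroth-order methods.

Lepel and Barakat (2026) showed that the CPT gradient nevertheless has the classical form, with the return $R$ replaced by a transformed return $\phi_\theta(R)$. Their proof converts the CPT integral into a sum over ordered utility levels, differentiates the sum, rearranges it, and converts it back into an integral. This paper shows how to avoid that computation.

**Contributions.** We prove the following.

**(i) A short proof at full strength.** We prove the CPT policy gradient theorem (Theorem 1) by showing that the CPT objective is tangent to an expected utility objective. The complete proof is in App. A. It needs no auxiliary lemma and no result beyond elementary calculus.

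**(ii) Infinitely many trajectories.** We show that the theorem fails on a countable state space without further hypotheses (Proposition 3). For Hölder utilities, bounded scores and bounded weight derivatives, we extend it to discounted returns on general spaces (Theorem 5). Neither result is needed for (i).

**Closest related work.** The closest proofs are those of Lepel and Barakat (2026, App. D.1) and, for distortion risk measures, Vijayan and Prashanth (2021). We compare with both in Section 3.2. The idea of replacing a nonlinear criterion locally by an expected utility is due to Machina (1982), and Chu et al. (2019) use such a replacement to compute parameter gradients. Our contribution is a direct verification of this tangency under the hypotheses of Theorem 1. Section 5 gives further credits.

## 2 From Expected Utility to CPT Objectives

### 2.1 Setting and Notation

**Markov Decision Process.** Consider finite state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $\mathcal P$, an initial distribution $\rho$, a reward function $r:\mathcal S\times\mathcal A\to[-r_{\max},r_{\max}]$ and a finite horizon $H\ge1$. The trajectories $\tau=(s_t,a_t)_{0\le t<H}$ form a finite set $\mathcal T$. The return is $R(\tau):=\sum_{t=0}^{H-1}r(s_t,a_t)$.

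**Policies.** A policy $\pi_\theta$, with $\theta\in\mathbb R^d$, may depend on the whole history $h_t=(s_0,a_0,\dots,s_t)$, which also determines the past rewards. It generates $\tau$ with probability

$$
p_\theta(\tau)=\rho(s_0)\prod_{t=0}^{H-2}\mathcal P(s_{t+1}|s_t,a_t)\prod_{t=0}^{H-1}\pi_\theta(a_t|h_t). \tag{1}
$$

We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for the corresponding probability and expectation.

**Utility and weight functions.** The utilities $u^+,u^-:\mathbb R\to[0,\infty)$ measure gains and losses relative to a reference point. The weights $w_+,w_-:[0,1]\to[0,1]$ are continuous and nondecreasing, with $w_\pm(0)=0$ and $w_\pm(1)=1$. Derivatives at $0$ and $1$ are one-sided.

### 2.2 Problem Formulation

The CPT objective is

$$
J(\theta):=\int_0^\infty w_+\big(\mathbb P_\theta(u^+(R)>z)\big)\,dz-\int_0^\infty w_-\big(\mathbb P_\theta(u^-(R)>z)\big)\,dz. \tag{2}
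$$

With identity weights it is the expected utility $\mathbb E_\theta[u^+(R)-u^-(R)]$. The problem is to express $\nabla J(\theta)$ as an expectation for general weights.

**Challenges.** The weights and the policy are only assumed differentiable, so their derivatives may be discontinuous and even locally unbounded. Differentiability of $J$ is part of what must be proved.

## 3 Policy Gradient by Tangency

### 3.1 CPT Policy Gradient Theorem

**Theorem 1 (Policy gradient for CPT; Lepel and Barakat, 2026).** *Let $u^\pm$ be continuous and $w_\pm$ differentiable. For every history $h$ and action $a$, let $\theta\mapsto\pi_\theta(a|h)$ be differentiable and positive. Then $J$ is differentiable, and for every $\theta\in\mathbb R^d$,*

$$
\nabla J(\theta)=\mathbb E_\theta\Big[\phi_\theta(R)\sum_{t=0}^{H-1}\nabla_\theta\log\pi_\theta(a_t|h_t)\Big],
$$

*where, for $v\in\mathbb R$,*

$$
\phi_\theta(v):=\int_0^{u^+(v)}w_+'\big(\mathbb P_\theta(u^+(R)>z)\big)\,dz-\int_0^{u^-(v)}w_-'\big(\mathbb P_\theta(u^-(R)>z)\big)\,dz. \tag{3}
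$$

The integrands in (2) and (3) are step functions of $z$, and those in (2) vanish for large $z$. All the integrals therefore exist.

The proof rests on the fact that $p\mapsto w(p)-w'(q)\,p$ has zero derivative at $p=q$. Subtracting $\mathbb E_\eta[\phi_\theta(R)]$ from $J(\eta)$ produces exactly this function under the integral. The two objectives thus have the same gradient at $\eta=\theta$, and the subtracted one is linear in the trajectory distribution. See App. A for the full proof.

Two further facts can be read from the argument.

- A parameter $\theta$ is stationary for the CPT objective exactly when it is stationary for an expected utility agent whose utility is frozen at $\phi_\theta$.
- Continuity of the utilities and monotonicity of the weights are not used.

**Remark 2 (Endpoint singularities).** The usual inverse-S weights of Tversky and Kahneman (1992) and Prelec (1998) are differentiable only on $(0,1)$. Theorem 1 still holds for them, with any finite values assigned to $w_\pm'(0)$ and $w_\pm'(1)$. Indeed, the policy is positive, so the support of $p_\eta$ does not depend on $\eta$. If $\mathbb P_\theta(B)\in\{0,1\}$, the function $g_B$ of App. A is therefore constant, and the rest of the proof is unchanged.

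### 3.2 Comparison with Earlier Proofs

**Comparison to Lepel and Barakat (2026).** Both proofs use the chain rule, the likelihood-ratio identity and the finiteness of $\mathcal T$. They differ in which integral is differentiated. Ours has zero gradient, so it only has to be bounded, and nothing has to be evaluated or reassembled.

| Step in their proof | Counterpart in App. A |
|---|---|
| Order the values of $u(R)$ and form level sets | Not needed |
| Identify the tail event between consecutive values | Not needed |
| Rewrite the objective as a sum over levels | A maximum over finitely many events |
| Apply the chain rule to each term | The chain rule, which gives zero |
| Compute the gradient of each level-set probability | Not needed |
| Exchange the sums over levels and trajectories | Linearity of expectation |
| Prove that the inner sum equals the integral in (3) | Not needed |
| Expand the score of a trajectory | The product rule |

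**Comparison to Vijayan and Prashanth (2021).** Their Lemma 1 computes the gradient of the distribution function of the return, and their Theorem 1 integrates it using dominated convergence. Reaching the form (3) from there takes a further exchange of integrals. They also assume bounded scores and a bounded distortion derivative. The proof in App. A uses neither bound, no such lemma and no convergence theorem.

## 4 Beyond Finitely Many Trajectories

Apart from the rules of differentiation, the proof relies only on the finiteness of $\mathcal T$. This ingredient cannot simply be dropped.

**Proposition 3 (Failure on a countable state space).** *There is an instance with countable $\mathcal S$, two actions and $H=1$ that meets all other hypotheses of Theorem 1, and in which $J$ is not differentiable.*

The example, given in App. B.1, has an unbounded weight derivative. With the bounds below, tangency survives even for an infinite horizon.

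**Assumption 4 (Discounted setting).** The spaces $\mathcal S$ and $\mathcal A$ are arbitrary measurable spaces, and $r$ is measurable with $|r|\le r_{\max}$. The return is $R:=\sum_{t\ge0}\gamma^t r(s_t,a_t)$, where $\gamma\in(0,1)$. Moreover:

- The policy has a positive density $\pi_\theta(a|h)$ with respect to a fixed $\sigma$-finite measure on $\mathcal A$. This density is measurable in $(h,a)$ and differentiable in $\theta$, and $\|\nabla_\theta\log\pi_\theta(a|h)\|\le M_\psi$ for all $\theta,h,a$.
- The utilities are Hölder continuous on $[-r_{\max}/(1-\gamma),\,r_{\max}/(1-\gamma)]$.
- The weights are differentiable, with $|w_\pm'|\le L$.

**Theorem 5 (Discounted policy gradient for CPT).** *Under Assumption 4, define $J$ and $\phi_\theta$ by (2) and (3). Then $J$ is differentiable and*

$$
\nabla J(\theta)=\sum_{t=0}^\infty\mathbb E_\theta\big[\phi_\theta(R)\,\nabla_\theta\log\pi_\theta(a_t|h_t)\big],
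$$

*where the terms of the series decay geometrically.*

Lepel and Barakat (2026, Section 3.1) conjectured a discounted version of their theorem under suitable regularity conditions. Theorem 5 supplies explicit conditions, which allow the standard power utilities. Its proof, in App. B.2, never differentiates a tail probability. Since $w(p)-w'(q)p$ is flat at $q$, a bound on the increments of the tail probabilities is enough.

## 5 Related Work

The linearization of a functional of a distribution goes back to von Mises (1947). In decision theory, the derivative is the local utility of Machina (1982). It was studied for rank-dependent preferences by Chew et al. (1987) and computed for prospect theory by Cerreia-Vioglio et al. (2014). The function $\phi_\theta$ is a local utility in this sense. Subtracting the linear term and bounding the remainder under the integral is also a classical technique for L-statistics (Boos, 1979). We borrow this viewpoint and this technique, but invoke no theorem from these works.

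In machine learning, Chu et al. (2019, Theorem 1) give a general chain rule that reduces the gradient of a functional to that of an expectation. Passaro et al. (2026) use the same principle to fine-tune generative models. The result of Chu et al. assumes that the influence function exists and varies continuously with the distribution. This continuity can fail under the hypotheses of Theorem 1: if $u(R)=\mathbf 1_B$, the influence function is $w'(\mathbb P(B))\mathbf 1_B$ up to a constant, and $w'$ may be discontinuous.

Among policy gradient methods with probability distortion, Markowitz et al. (2023) treat a CPT-inspired objective, and Pachal et al. (2025) derive a policy Hessian for distortion riskmetrics. Both work through the gradient of the distribution function of the return.

## 6 Conclusion

At each parameter, the CPT objective is tangent to an expected utility objective. Checking this directly proves the CPT policy gradient theorem in a few lines, and the same identity leads to its discounted version. We have not treated average rewards, or weights with endpoint singularities in the discounted setting.

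## A Proof of Theorem 1: CPT Policy Gradient Theorem

Both $J$ and $\phi_\theta$ are a gain term minus a loss term of the same form, so we treat one term and drop the signs. Fix $\theta$, and set $M:=\max_{\mathcal T}u(R)$ and $B_z:=\{u(R)>z\}\subseteq\mathcal T$. Definition (3) reads $\phi_\theta(R)=\int_0^M w'(\mathbb P_\theta(B_z))\,\mathbf 1_{B_z}\,dz$. Hence, for every $\eta\in\mathbb R^d$,

$$
J(\eta)-\mathbb E_\eta[\phi_\theta(R)]=\int_0^M g_{B_z}(\eta)\,dz,
\qquad
g_B(\eta):=w\big(\mathbb P_\eta(B)\big)-w'\big(\mathbb P_\theta(B)\big)\,\mathbb P_\eta(B). \tag{4}
$$

By (1), each $\mathbb P_\eta(B)$ is differentiable in $\eta$, so the chain rule gives $\nabla g_B(\theta)=0$. There are finitely many sets $B\subseteq\mathcal T$, so moving from $\theta$ to $\eta$ changes the integral by at most $M\max_B|g_B(\eta)-g_B(\theta)|=o(\|\eta-\theta\|)$.

The left side of (4) thus has zero gradient at $\eta=\theta$. Therefore $J$ is differentiable at $\theta$, and

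$$
\nabla J(\theta)=\sum_{\tau\in\mathcal T}\phi_\theta(R(\tau))\,\nabla_\theta p_\theta(\tau)
=\mathbb E_\theta\Big[\phi_\theta(R)\sum_{t=0}^{H-1}\nabla_\theta\log\pi_\theta(a_t|h_t)\Big],
$$

where the last equality is the product rule applied to (1). ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 3: Failure on a countable state space

**The weight.** Let $G$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, with $G'(0)>0$. Define

$$
w(p):=3\sum_{k\ge1}4^{-k}\,G\big(16^k(p-2^{-k})\big).
$$

This function is nondecreasing, with $w(0)=0$ and $w(1)=1$. Its $k$-th term is constant for $p\ge2^{1-k}$, so $w$ is smooth on $(0,1]$. That term vanishes for $p\le2^{-k-1}$, so $w(p)\le16p^2$ and $w'(0)=0$. Keeping only the $k$-th term gives $w'(2^{-k})\ge3\cdot4^kG'(0)$.

**The MDP.** Take $\mathcal S=\{1,2,\dots\}$, $\rho(s)=2^{-s}$, $\mathcal A=\{0,1\}$ and $r(s,a)=a(1-2^{-s})$. Let $\pi_\theta(1|s)=\sigma(\theta):=1/(1+e^{-\theta})$, $u^\pm(x)=\max(\pm x,0)$ and $w_\pm=w$. There are no losses. For $z\in[1-2^{1-k},\,1-2^{-k})$, the event $\{R>z\}$ is $\{a_0=1,\ s_0\ge k\}$. Hence

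$$
J(\theta)=\sum_{k\ge1}2^{-k}\,w\big(2^{1-k}\sigma(\theta)\big).
$$

Every term is nondecreasing in $\theta$. At $\theta=0$, the $k$-th term has derivative $\tfrac12\,4^{-k}w'(2^{-k})\ge\tfrac32G'(0)$. Keeping the first $N$ terms gives

$$
\liminf_{\theta\downarrow0}\frac{J(\theta)-J(0)}{\theta}\ge\tfrac32\,N\,G'(0)
$$

for every $N$. So $J$ is not differentiable at $0$. ∎

### B.2 Proof of Theorem 5: Discounted policy gradient

Fix $\theta$ and treat one sign, as in App. A. Set

$$
Y:=u(R),\qquad Y_n:=u\Big(\sum_{t<n}\gamma^t r(s_t,a_t)\Big),\qquad q_\eta(z):=\mathbb P_\eta(Y>z),\qquad \psi_t:=\nabla_\theta\log\pi_\theta(a_t|h_t).
$$

The variables $Y$ and $Y_n$ take values in a fixed interval $[0,M]$. Each $Y_n$ is a function of $h_n$, and $Y_0$ is constant. Hölder continuity gives $|Y-Y_n|\le C\kappa^n$ for constants $C<\infty$ and $\kappa\in(0,1)$.

**Change of measure.** The law of $h_n$ under $\mathbb P_\eta$ has density

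$$
\Lambda_n(\eta):=\prod_{t<n}\frac{\pi_\eta(a_t|h_t)}{\pi_\theta(a_t|h_t)}
$$

with respect to its law under $\mathbb P_\theta$. The score bound gives $|\log\Lambda_n(\eta)|\le nM_\psi\|\eta-\theta\|$. Choose $\varepsilon>0$ with $\kappa e^{M_\psi\varepsilon}<1$, and restrict to $\|\eta-\theta\|\le\varepsilon$. With $b_n:=nM_\psi e^{nM_\psi\varepsilon}$, we have

$$
|\Lambda_n(\eta)-1|\le b_n\|\eta-\theta\|,\qquad \sum_{n\ge1}b_n\kappa^n<\infty. \tag{5}
$$

Let $f$ be a bounded Borel function on $[0,M]$ such that $f(Y_n)\to f(Y)$ almost surely under both $\mathbb P_\theta$ and $\mathbb P_\eta$. Telescoping and bounded convergence give

$$
\mathbb E_\eta[f(Y)]-\mathbb E_\theta[f(Y)]=\sum_{n\ge1}\mathbb E_\theta\Big[\big(f(Y_n)-f(Y_{n-1})\big)\big(\Lambda_n(\eta)-1\big)\Big]. \tag{6}
$$

**Tangency.** Since $w'$ is bounded and Borel, identity (4) holds by Fubini's theorem. Take any sequence $\eta_j\to\theta$ with $\eta_j\ne\theta$. Only countably many $z$ are atoms of $Y$ under $\mathbb P_\theta$ or under some $\mathbb P_{\eta_j}$. For every other $z$, apply (5) and (6) with $f=\mathbf 1_{(z,\infty)}$ to obtain

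$$
|q_{\eta_j}(z)-q_\theta(z)|\le K(z)\,\|\eta_j-\theta\|,\qquad
K(z):=\sum_{n\ge1}b_n\,\mathbb E_\theta\big|\mathbf 1_{\{Y_n>z\}}-\mathbf 1_{\{Y_{n-1}>z\}}\big|.
$$

The function $K$ is integrable, because $\int_0^MK(z)\,dz=\sum_nb_n\,\mathbb E_\theta|Y_n-Y_{n-1}|<\infty$ by (5). From $\theta$ to $\eta_j$, the integrand of (4) changes by

$$
w(q_{\eta_j}(z))-w(q_\theta(z))-w'(q_\theta(z))\big(q_{\eta_j}(z)-q_\theta(z)\big).
$$

This is $o(\|\eta_j-\theta\|)$ for almost every $z$, and its absolute value is at most $2LK(z)\|\eta_j-\theta\|$. By dominated convergence, the left side of (4) has zero gradient at $\theta$.

**Gradient of the expected utility.** We have $\phi_\theta(R)=f(Y)$ for the $L$-Lipschitz function $f(y):=\int_0^yw'(q_\theta(z))\,dz$. For this $f$, we have $|f(Y_n)-f(Y_{n-1})|\le2LC\kappa^{n-1}$. By (5) and dominated convergence, we may therefore differentiate (6) at $\eta=\theta$ inside the sum and the expectation. Since $\nabla\Lambda_n(\theta)=\sum_{t<n}\psi_t$, tangency yields

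$$
\nabla J(\theta)=\sum_{n\ge1}\sum_{t<n}\mathbb E_\theta\big[(f(Y_n)-f(Y_{n-1}))\,\psi_t\big]
=\sum_{t\ge0}\mathbb E_\theta\big[(f(Y)-f(Y_t))\,\psi_t\big].
$$

The double series converges absolutely, and the $t$-th term on the right has norm at most $LCM_\psi\kappa^t$.

Finally, differentiate the identity $\mathbb E_\theta[\pi_\eta(a_t|h_t)/\pi_\theta(a_t|h_t)\mid h_t]=1$ at $\eta=\theta$. The difference quotients are bounded by $b_1$, so $\mathbb E_\theta[\psi_t\mid h_t]=0$. Since $f(Y_t)$ is a function of $h_t$, the $t$-th term equals $\mathbb E_\theta[\phi_\theta(R)\,\psi_t]$. ∎
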